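\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rec}{\mathcal{R}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Tb}{\mathsf{B}}
\newcommand{\Ls}{\mathsf{L}}
\newcommand{\rs}{\rho^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tm}{\operatorname{tm}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert_\infty}

\title{Optimal Learning of General Average-Reward MDPs\\ from Misspecified and Tampered Simulators}
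\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal sample complexity bounds for average-reward Markov decision processes (MDPs) assume an exact simulator. In general (multichain) MDPs, however, an arbitrarily small error in the transition kernel can change the optimal gain by a constant. We determine how much error can be tolerated. Let $\Ls=1+\Hs+\Tb$, where $\Hs$ is the optimal bias span and $\Tb$ is the transient time of the true MDP. If every row of the simulator is within total variation distance $\alpha$ of the truth, then $n$ samples per state-action pair yield a policy with suboptimality $O\big(\Ls\alpha+\sqrt{\Ls\log(SA/\delta)/n}\big)$, without knowledge of $\alpha$. This rate is minimax optimal up to a constant. Planning in the simulator can lose $\Omega(\sqrt{\Ls\alpha})$ for every choice of discount factor; our algorithm avoids this by using a trimmed mean in the Bellman backup. For discounted MDPs it replaces the $\alpha/(1-\gamma)^2$ of the simulation lemma by $\Ls\alpha/(1-\gamma)$. We then consider an adversary who inspects the dataset and changes an $\alpha$ fraction of each row. The optimal gain can still be estimated at the same rate, but the minimax error of policy learning becomes $\Theta(\Ls\sqrt{\alpha})$ when $\log S\ll n= S^{o(1)}$. Thus, with a nearly linear number of samples, tampering is strictly more harmful than misspecification, and finding a good policy is strictly harder than estimating the optimal gain.
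\end{abstract}

\section{Introduction}

In reinforcement learning (RL), policies are often trained in a simulator and then deployed for a long time. The corresponding theoretical problem is to learn a policy with nearly optimal long-run average reward, or gain, in a Markov decision process (MDP), from $n$ sampled transitions at each of its $SA$ state-action pairs. Zurek and Chen \cite{zc24} solved this problem up to logarithmic factors. To reach suboptimality $\varepsilon$, one needs $n\approx\Hs/\varepsilon^2$ in weakly communicating MDPs and $n\approx(\Hs+\Tb)/\varepsilon^2$ in general MDPs. Here $\Hs$ is the span of the optimal bias, and $\Tb$ bounds the expected time that a policy spends in transient states.

As they observe, general MDPs cannot be learned online, since one mistake may be irreversible. Their theory therefore rests on a simulator, which is assumed to be exact. This assumption is most fragile in precisely the multichain case. Suppose that the simulator adds a spurious transition, with a tiny probability $\alpha$, from a good recurrent class to an absorbing state with no reward. The simulated gain of that class is then zero. Discounting hides the spurious transition, but it also hides real long-term consequences, and the best compromise has error of order $\sqrt{(\Hs+\Tb)\alpha}$. We ask how accurate a simulator must be for the optimal sample complexity to survive.

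\textbf{Our contributions~~}
Write $\Ls=1+\Hs+\Tb$, where $\Tb$ may be omitted for weakly communicating MDPs. These parameters refer to the true MDP only. The simulator may have a different recurrent structure and arbitrarily large parameters.

We first treat a \emph{misspecified} simulator, each of whose rows is within total variation distance $\alpha$ of the truth. Theorems~\ref{thm:fixed} and~\ref{thm:main} give a policy with suboptimality
\[
O\left(\Ls\alpha+\sqrt{\Ls\log(SA/\delta)/n}\right),
\]
and Theorem~\ref{thm:lower} shows that the first term, like the second, is unavoidable. So the sample complexity of the exact setting persists as long as $\alpha\lesssim\varepsilon/\Ls$, and beyond that point no number of samples suffices. The algorithm does not need to know $\alpha$. Its backup discards the sampled successors with the highest and lowest values. Some change to the backup is needed, since ordinary planning tolerates only $\alpha\lesssim\varepsilon^2/\Ls$ (Theorem~\ref{thm:plugin}). We also obtain a bound on model error that is linear in the discounted horizon, a Lipschitz bound for the multichain optimal gain, and a guarantee for state aggregation.

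We then treat \emph{tampered} data, where an adversary sees all the samples before changing an $\alpha$ fraction of each row. For estimating a scalar mean the two models have the same rate, and Theorem~\ref{thm:tamper} shows that they also do for estimating the optimal gain. For policy learning they do not. Theorems~\ref{thm:tamper} and~\ref{thm:tamperlower} show that the minimax error is $\Theta(\Ls\sqrt\alpha)$ whenever $\log S\ll n=S^{o(1)}$. The lower bound applies to all algorithms and holds already for weakly communicating MDPs. It exploits the feature that makes nearly linear sample complexity possible: the deployed policy mostly follows transitions that do not appear in the data.

\subsection{Comparison with related work on average-reward MDPs}

Table~\ref{table} compares our bounds with earlier ones.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cccc}
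\toprule
Data & Error & Reference & Comments\\ \midrule
Exact & $\widetilde O(\sqrt{\Ls/n})$ & \cite{zc24} & general MDPs\\
Exact & $O(\sqrt{\Hs\iota/n})$ & \cite{zc26} & weakly communicating\\ \midrule
Misspecified & $\Theta(\sqrt{\Ls\alpha})$ & \cite{ks02,zc24}, Theorem~\ref{thm:plugin} & discounted reduction, $n=\infty$\\
Misspecified & $O(\Ls\alpha+\sqrt{\Ls\iota/n})$ & Theorem~\ref{thm:main} & general MDPs, $\alpha$ unknown\\
Misspecified & $\Omega(\Ls\alpha)$ & Theorem~\ref{thm:lower} & every algorithm, every $n$\\ \midrule
Tampered & $O(\Ls\alpha+\sqrt{\Ls\iota/n})$ & Theorem~\ref{thm:tamper} & estimating the optimal gain\\
Tampered & $\Theta(\Ls\sqrt\alpha)$ & Theorems~\ref{thm:tamper} and~\ref{thm:tamperlower} & $\log S\ll n=S^{o(1)}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Error bounds with $n$ samples per state-action pair.} The error is the suboptimality of the learned policy unless stated otherwise. Here $\iota=\log(SA/\delta)$, and all errors are capped at $1$.}
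\label{table}
\end{table}

The reduction from average to discounted reward was developed in \cite{js21,wwy22} and extended to general MDPs in \cite{zc24}. We use the structural facts behind that extension, as well as its Cauchy--Schwarz treatment of transient states. For weakly communicating MDPs, Zurek and Chen later removed the need to know $\Hs$ \cite{zc25} and determined the exact logarithmic factor \cite{zc26}. The latter work introduces Bellman residual bracketing, a refinement of the leave-one-out method of \cite{aky20}. Our Lemma~\ref{lem:bracket} applies that idea to nonlinear backups. All of these works sample from the true kernel.

Distributionally robust MDPs \cite{iyengar05} optimize the worst case over a set of kernels; see \cite{ycc26} for average-reward sample complexity and \cite{wa26} for multichain Bellman theory. That objective is different from ours. If the MDP has an absorbing state with no reward, every policy has worst-case gain zero over a total variation ball, so the robust objective does not identify a good policy for the true MDP.

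\subsection{Comparison with related work on model error and corruption}

The simulation lemma \cite{ks02} bounds the discounted loss from model error by $O(\alpha/(1-\gamma)^2)$, and it is tight in the worst case \cite{lp24}. When the optimal gain is constant, bounds linear in $\alpha$ follow from standard perturbation and span truncation arguments, as in \cite{ortner07,fruit18}. Span truncation is not available in general MDPs, where discounted values differ between states by order $1/(1-\gamma)$. Classical continuity results for the multichain gain require the perturbation to preserve the recurrent structure \cite{schweitzer68} or the support of each row \cite{solan03}. We assume neither.

The trimmed mean is a classical robust estimator \cite{lm21}. Robust estimators have been used in RL for corrupted finite-horizon datasets \cite{zhang22} and for corrupted rewards in discounted Q-learning \cite{mm24}. The property that we need is that the error of the trimmed mean is controlled by the range of the value function on the \emph{true support} of a row. Finally, Blanc and Valiant \cite{bv25} show that adaptive and oblivious adversaries are equivalent after an increase in sample size that depends on the logarithm of the domain size. This is consistent with our separation, because a table with one sample per state-action pair has log-domain size $SA\log S$.

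\section{Problem setup and preliminaries}

The true MDP has $S$ states $\S$, $A$ actions $\A$, an unknown kernel $P$ and a known reward $r:\S\times\A\to[0,1]$. We write $z=(s,a)$ for a state-action pair and $P_z$ for its row. Policies are stationary. A policy $\pi$ induces a transition matrix $P_\pi$, a reward vector $r_\pi$ and a trajectory $S_0,S_1,\dots$. Inequalities between vectors are elementwise, and scalars are identified with constant vectors. For $v\in\R^\S$, let $\Var_z[v]$ be the variance of $v$ under $P_z$, and let $\osc_z(v)$ be the maximum minus the minimum of $v$ over the support of $P_z$.

\textbf{Discounted reward criterion~~}
For $\gamma\in(0,1)$, let $V^\pi_\gamma=(I-\gamma P_\pi)^{-1}r_\pi$ and $V^\star_\gamma=\max_\pi V^\pi_\gamma$. We mostly use the discount rate $\lambda=1-\gamma$ and the normalized values $W^\pi_\lambda=\lambda V^\pi_\gamma$ and $W^\star_\lambda=\lambda V^\star_\gamma$, which lie in $[0,1]$. We also set $q^\star_\lambda=\lambda r+\gamma PW^\star_\lambda$.

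\textbf{Average-reward criterion~~}
The gain of $\pi$ is $\rho^\pi=\lim_{\lambda\to0}W^\pi_\lambda$. Let $\pi^\star$ be a Blackwell-optimal policy, with gain $\rs$ and bias $h^\star$. The suboptimality of $\pi$ is $\norm{\rs-\rho^\pi}$. The multichain optimality equations \cite{puterman} state that, for all $s$ and $a$,
\begin{equation}\label{eq:bellman}
P_{sa}\rs\le\rs(s),\qquad\text{and}\qquad r(s,a)+P_{sa}h^\star\le\rs(s)+h^\star(s)\ \text{ if }P_{sa}\rs=\rs(s).
\end{equation}
Both hold with equality for $a=\pi^\star(s)$.

\textbf{Complexity parameters~~}
Following \cite{zc24}, let $\Hs=\max h^\star-\min h^\star$. Let $\Tb$ be the largest expected time to reach a recurrent state, over all initial states and deterministic policies. Put $\Tb_0=0$ if $\rs$ is constant, as it is in weakly communicating MDPs, and $\Tb_0=\Tb$ otherwise. Throughout, $\Ls$ is any number with
\[
\Ls\ge1+\Hs+\Tb_0 .
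\]

\textbf{Data~~}
The learner receives states $Y_z^1,\dots,Y_z^n$ for each pair $z$, in one of two ways.
\begin{itemize}[itemsep=0pt]
\item \emph{$\alpha$-misspecified simulator.} The samples are independent and $Y_z^i\sim Q_z$, where $Q$ is any kernel with $d(P,Q):=\max_z\frac12\Vert P_z-Q_z\Vert_1\le\alpha$.
\item \emph{$\alpha$-tampered samples.} Independent samples $X_z^i\sim P_z$ are drawn. An adversary who knows $P$ and sees all the samples changes at most $\alpha n$ of them for each $z$.
\end{itemize}
Values and gains always refer to $P$ unless we say otherwise.

\section{Main results for misspecified simulators}

For $y\in\R^n$ and an integer $1\le k<n/2$, let $\tm_k(y)$ be the mean of the entries that remain after deleting the $k$ smallest and the $k$ largest. Algorithm~\ref{alg:trim} uses it in place of the sample mean. Which samples are deleted depends on the value function, so the algorithm does not commit to one repaired model.

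\begin{algorithm}[H]
\caption{Trimmed Planning}\label{alg:trim}
\begin{algorithmic}[1]
\Require Samples $(Y_z^i)$, trimming level $\beta=k/n<1/20$, discount rate $\lambda\in(0,1)$
\State Define $F_z(v)=\tm_k\big(v(Y_z^1),\dots,v(Y_z^n)\big)$ for each pair $z$
\State Solve $q(z)=\lambda r(z)+(1-\lambda)F_z(v)$, where $v(s)=\max_aq(s,a)$
\State \Return $v$ and a deterministic policy $\pihat$ that is greedy for $q$
\end{algorithmic}
\end{algorithm}

Each $F_z$ is nonexpansive in the supremum norm. Hence the solution is unique, and value iteration converges to it at rate $1-\lambda$ with $O(SAn)$ operations per sweep. We analyze the exact solution. Stopping within $\lambda\beta$ of it costs at most a further $2\beta$ in our bound on $W^{\pihat}_\lambda$ and affects only constants.

\begin{thm}[Guarantee for Trimmed Planning]\label{thm:fixed}
Suppose the simulator is $\alpha$-misspecified, $\beta\ge2\alpha$, and $n\beta^2\Ls\ge6\log(4SA/\delta)$. Each of the following holds with probability at least $1-\delta$.
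\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With $\lambda=20\beta$, we have $\norm{v-\rs}\le52\Ls\beta$ and $\rs-\rho^{\pihat}\le300\Ls\beta$.
\item For a given $\gamma\in(0,1)$ and $\lambda=\max\{1-\gamma,20\beta\}$, we have $V^\star_\gamma-V^{\pihat}_\gamma\le300\Ls\beta/(1-\gamma)$.
\end{enumerate}
\end{thm}

Taking $\beta\asymp\varepsilon/\Ls$ gives an $\varepsilon$-optimal policy from $O(SA\Ls\varepsilon^{-2}\log(SA/\delta))$ samples whenever $\alpha\lesssim\varepsilon/\Ls$. In part (b), model error costs $O(\Ls\alpha/(1-\gamma))$. This is the analogue for model error of the finding in \cite{zc24} that a fixed instance needs one fewer power of the horizon than the worst case.

\begin{proof}[Proof highlights]
The error of a trimmed backup is at most a sampling term plus $O(\beta)\osc_z(v)$. Let $\Delta=\norm{v-\rs}$. At a recurrent state, $\rs$ is constant on the true support, so $\osc_z(v)\le2\Delta$, wherever the spurious transitions lead. At a transient state the oscillation can be $1$, but there are at most $\Tb$ such steps in expectation. The accumulated error is therefore $O(\beta\Tb+\beta\Delta/\lambda)$, and the sampling term obeys a similar bound (Lemma~\ref{lem:accumulate}). Discounting adds $\lambda\Ls$. For $\lambda=20\beta$ this gives $\Delta\le O(\Ls\beta)+\Delta/2$.
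\end{proof}

The accuracy of a simulator is rarely known. Algorithm~\ref{alg:adapt} selects the trimming level by a variant of Lepski's method \cite{lepski}. Comparing value estimates is not enough here, since an accurate value estimate need not come with a good policy. Instead, each candidate policy is evaluated at every coarser level.

\begin{algorithm}[H]
\caption{Trimmed Planning with Unknown Misspecification}\label{alg:adapt}
\begin{algorithmic}[1]
\Require Two independent datasets with $n$ samples per pair, bound $\Ls$, failure probability $\delta$
\State Set $\iota=\log(12SA/\delta)$ and $\beta_j=2^j\lceil\sqrt{6n\iota/\Ls}\,\rceil/n$; use the levels $j\ge0$ with $\Ls\beta_j<1/20$
\For{each level $j$}
\State Obtain $(v_j,\pi_j)$ from Algorithm~\ref{alg:trim} on the first dataset, with $\beta_j$ and $\lambda_j=20\beta_j$
\State For each $i\le j$, obtain $w_{ij}$ from Algorithm~\ref{alg:trim} on the second dataset, with $\beta_j$ and $\lambda_j$, allowing only the action $\pi_i(s)$ at each state $s$
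\EndFor
\State Accept $i$ if $\norm{w_{ij}-v_j}\le400\Ls\beta_j$ for all levels $j\ge i$
\State \Return $\pihat=\pi_i$ for the smallest accepted $i$, or any policy if there is none
\end{algorithmic}
\end{algorithm}

\begin{thm}[Optimal Rate under Unknown Misspecification]\label{thm:main}
There is an absolute constant $C$ with the following property. For any simulator $Q$, let $\alpha=d(P,Q)$ and
\[
\varepsilon=\Ls\alpha+\sqrt{\frac{\Ls\log(12SA/\delta)}{n}}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:adapt} satisfies $\rs-\rho^{\pihat}\le C\varepsilon$, and $V^\star_\gamma-V^{\pihat}_\gamma\le C\big(\frac{\varepsilon}{1-\gamma}+\Ls\big)$ for all $\gamma\in(0,1)$ simultaneously.
\end{thm}

The only prior knowledge is the bound $\Ls$, as in \cite{zc24}. The second term of $\varepsilon$ is necessary even for an exact simulator \cite{wwy22,zc24}, including its logarithmic factor \cite{zc26}. The next theorem shows that both parts of the first term are necessary.

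\begin{thm}[Lower Bound for Misspecified Simulators]\label{thm:lower}
Let $H,B\ge1$ and $\alpha>0$. For any algorithm, even one that is given the $\alpha$-misspecified kernel $Q$ exactly, there are
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item a communicating MDP with $\Hs\le H$ and $\Tb=0$ on which its expected suboptimality is at least $\frac1{10}\min\{1,H\alpha\}$;
\item an MDP with $\Hs=0$ and $\Tb\le B$ on which its expected suboptimality is at least $\frac14\min\{1,B\alpha\}$.
\end{enumerate}
\end{thm}

The simulation lemma and the reduction of \cite{zc24} together give suboptimality $O(\alpha/\lambda+\Ls\lambda)$ for planning in $Q$. The best choice of $\lambda$ gives $O(\sqrt{\Ls\alpha})$, and no better analysis is possible.

\begin{thm}[Suboptimality of Planning in the Simulator]\label{thm:plugin}
Let $m\ge2$ and $1\le\ell\le m$ be integers, and let $\alpha=1/m$. There are an MDP with $1+\Hs+\Tb\le5\ell$ and an $\alpha$-misspecified simulator $Q$ with the following property. Every policy that is optimal for $Q$, under any discount factor or under average reward, has suboptimality at least $\frac13\sqrt{\ell\alpha}$. Moreover, every row of $Q$ is uniform on its support.
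\end{thm}

The last property means that the spurious transitions cannot be recognized by their small probability. The same instance shows that some prior knowledge is needed in Theorem~\ref{thm:main}; see Appendix~\ref{app:lower}.

We close with two consequences. The first says that a discontinuity of the optimal gain is always accompanied by a blow-up of $\Hs+\Tb$.

\begin{cor}[Lipschitz Continuity of the Optimal Gain]\label{cor:lip}
If kernels $P$ and $P'$ with the same reward have parameters $\Ls$ and $\Ls'$, then their optimal gains differ by at most $104(\Ls+\Ls')\,d(P,P')$ at every state.
\end{cor}

\begin{cor}[State Aggregation]\label{cor:agg}
Let $\phi:\S\to\mathcal X$, and suppose that $r(s,a)$ depends only on $(\phi(s),a)$. Let $Q$ be a kernel on $\mathcal X$ such that, for all $(s,a)$, the image of $P_{sa}$ under $\phi$ is within total variation distance $\alpha$ of $Q_{\phi(s)a}$. Run the algorithms on $\mathcal X$ and compose their outputs with $\phi$. Then Theorems~\ref{thm:fixed} and~\ref{thm:main} hold with this $\alpha$ and with $|\mathcal X|$ in place of $S$.
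\end{cor}

\section{Main results for tampered samples}

The proof of Theorem~\ref{thm:fixed} uses the independence of the rows of the dataset. An adversary who sees all rows can destroy this independence. Monotonicity of the trimmed mean still protects the value estimate, but the guarantee for the policy weakens unless $n$ is of order $S$ or larger.

\begin{thm}[Upper Bounds for Tampered Samples]\label{thm:tamper}
Suppose the samples are $\alpha$-tampered, $\beta\ge\alpha$, and $n\beta^2\Ls\ge6\log(4SA/\delta)$. Each of the following holds for Algorithm~\ref{alg:trim} with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item With $\lambda=20\beta$, we have $\norm{v-\rs}\le52\Ls\beta$.
\item With $\lambda=20\sqrt\beta<1$, we have $\rs-\rho^{\pihat}\le100\Ls\sqrt\beta$.
\item If also $n\beta^2\Ls\ge2S\log(2S^2A/\delta)$, then with $\lambda=20\beta$ we have $\rs-\rho^{\pihat}\le300\Ls\beta$.
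\end{enumerate}
\end{thm}

The square root in part (b) comes from the usual loss of a horizon factor in passing from values to a greedy policy \cite{sy94}. With clean samples that loss is avoidable \cite{aky20}. With tampered samples, no algorithm avoids it.

\begin{thm}[Lower Bound for Tampered Samples]\label{thm:tamperlower}
Let $2\le H\le\alpha^{-1/2}$. Let $d$, $n$ and $S$ be integers with
\[
1\le d\le\alpha^{-1/2},\qquad n\ge4,\qquad\alpha n\ge50\,d\log n,\qquad S\ge n^{4d}.
\]
For any algorithm, there are a weakly communicating MDP with $S$ states, two actions and $\Hs\le H$, and an $\alpha$-tampering adversary, for which the expected suboptimality is at least $H\alpha d/400$.
\end{thm}

For large $n$ and $S\ge n^4$, the lower bound has order $H\alpha\min\{\log S/\log n,\ \alpha^{-1/2}\}$. Now fix $\Ls\ge3$ and $\alpha\le\Ls^{-2}$, and let $S\to\infty$ with $\log S\ll n=S^{o(1)}$. The minimax suboptimality is then $\Theta(\Ls\alpha)$ under misspecification and $\Theta(\Ls\sqrt\alpha)$ under tampering. In both models the optimal gain can be estimated to within $O(\Ls\alpha)$.

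\begin{proof}[Proof highlights]
The agent descends a tree of depth $d$ whose states have been randomly renamed. Each correct action raises its score by one, and each unit of score is worth about $H\alpha$ in gain. The score can be read only from the transitions at the leaves, and the adversary can alter a leaf's apparent score by only one. Each action has far more than $n$ possible successors, so the data reveal a forest of disconnected subtrees. Within each subtree, the adversary erases the effect of the decision at its root. On deployment, almost every transition leads to the root of a new subtree. The agent therefore has to guess at almost every step, although no leaf's apparent score is off by more than one.
\end{proof}

\section{Conclusion}

We have shown that $\Hs+\Tb$ measures the sensitivity of a general MDP to simulator error as well as to sampling error, provided that the Bellman backup is trimmed. We have also shown that tampering has a different rate from misspecification and separates policy learning from gain estimation. The full square-root lower bound uses $n^{O(1/\sqrt\alpha)}$ states. For smaller MDPs with $n\ll S$, our upper and lower bounds for tampered samples do not match, and the rate in that range remains open.

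\appendix

\section{Proofs for misspecified simulators}

In the lemmas below, $\gamma=1-\lambda$ and $G_\pi=(I-\gamma P_\pi)^{-1}$. The matrix $\lambda G_\pi$ is stochastic. We assume $\Ls\beta\le1$, since otherwise the upper bounds are trivial. The error allowed in one backup is
\[
e_z(v)=\beta\sqrt{\Ls\,\Var_z[v]}+3\beta\osc_z(v).
\]
For a deterministic policy $\pi$, the vectors $e_\pi(v)$ and $\Var_\pi[v]$ collect the entries at the pairs $(s,\pi(s))$.

\subsection{Technical lemmas}

Fix a deterministic policy $\pi$. Let $\Rec^\pi=\S$ if $\rs$ is constant, and otherwise let $\Rec^\pi$ be the set of recurrent states of $P_\pi$. This set is closed, and its hitting time $\tau$ has mean at most $\Tb_0$. Since $P_\pi\rs\le\rs$, the function $\rs$ is constant on each recurrent class. Thus $\rs(S_t)$ is a bounded supermartingale that is constant from time $\tau$ on, and
\begin{equation}\label{eq:super}
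\rs(s)\ge(P_\pi^t\rs)(s)\ge\E^\pi_s\rs(S_\tau)\qquad\text{for all }t\ge0.
\end{equation}
Part (a) of the first lemma, and the bound on the gain in part (b), are essentially the reduction of \cite[Theorem 6]{zc24}. We include the short proof.

\begin{lem}\label{lem:structure}
Let $\lambda,\lambda'\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item We have $\norm{W^\star_\lambda-\rs}\le\lambda\Ls$.
\item Suppose $\pi$ is deterministic and $\norm{W^\pi_\lambda-\rs}\le D$. Then $\rho^\pi\ge\rs-3D-\lambda\Ls$. The same lower bound holds for $W^\pi_{\lambda'}$ if $\lambda'\le\lambda$, and $W^\pi_{\lambda'}\ge\rs-2D\lambda'/\lambda$ if $\lambda'\ge\lambda$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) The matrix $G_\pi(I-P_\pi)=I-\lambda G_\pi P_\pi$ is a difference of stochastic matrices, so $\norm{G_\pi(I-P_\pi)h^\star}\le\Hs$. The equalities in \eqref{eq:bellman} then give $W^{\pi^\star}_\lambda\ge\rs-\lambda\Hs$. For any deterministic $\pi$, we have $P_\pi\rs=\rs$ and $r_\pi\le\rs+(I-P_\pi)h^\star$ on the closed set $\Rec^\pi$. Hence $W^\pi_\lambda\le\rs+\lambda\Hs$ there. Since rewards lie in $[0,1]$, every state satisfies
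\begin{equation}\label{eq:stop}
W^\pi_\lambda(s)\le\lambda\Tb_0+\E^\pi_sW^\pi_\lambda(S_\tau).
\end{equation}
With \eqref{eq:super}, this gives $W^\pi_\lambda\le\rs+\lambda(\Tb_0+\Hs)$.

(b) By \eqref{eq:stop}, $\E^\pi_s\rs(S_\tau)\ge\rs(s)-2D-\lambda\Tb_0$. So \eqref{eq:super} yields, for all $t$,
\[
\rs-3D-\lambda\Ls\le P_\pi^tW^\pi_\lambda\le\rs+D.
\]
Put $\theta=\lambda'/\lambda$ and $K=\lambda'(I-(1-\lambda')P_\pi)^{-1}P_\pi$, which is a convex combination of powers of $P_\pi$. Substituting $r_\pi=\lambda^{-1}(I-\gamma P_\pi)W^\pi_\lambda$ into the definition of $W^\pi_{\lambda'}$ gives
\[
W^\pi_{\lambda'}=\theta W^\pi_\lambda+(1-\theta)KW^\pi_\lambda .
\]
For $\theta\le1$ this is at least $\rs-3D-\lambda\Ls$, and letting $\lambda'\to0$ gives the bound on $\rho^\pi$. For $\theta\ge1$ it is at least $\theta(\rs-D)-(\theta-1)(\rs+D)\ge\rs-2\theta D$.
\end{proof}

We next bound the error of one backup. For $x\in\R^n$, let $m^-(x)$ and $m^+(x)$ be the means of its $n-2k$ smallest and its $n-2k$ largest entries, and let $\bar x$ be the mean of all entries. The maps $m^-$, $\tm_k$ and $m^+$ are monotone and commute with adding constants, so they are nonexpansive.

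\begin{lem}\label{lem:scalar}
If $y$ differs from $x$ in at most $k=\beta n$ entries, then
\begin{equation}\label{eq:sandwich}
m^-(x)\le\tm_k(y)\le m^+(x),\qquad|m^\pm(x)-\bar x|\le2\beta(\max x-\min x).
\end{equation}
Suppose the simulator is $\alpha$-misspecified with $2\alpha\le\beta$, and fix $v\in\R^\S$ and $z$. Then each of the two events $\pm(F_z(v)-P_zv)>e_z(v)$ has probability at most $2\exp(-n\beta^2\Ls/6)$.
\end{lem}
\begin{proof}
The order statistics satisfy $x_{(i-k)}\le y_{(i)}\le x_{(i+k)}$ for $k<i\le n-k$. Averaging gives the first part of \eqref{eq:sandwich}. The second holds because $\bar x$ equals $(1-2\beta)m^\pm(x)$ plus $2\beta$ times the mean of the remaining entries.

Couple each $Y_z^i$ maximally with a sample $X_z^i\sim P_z$. The number of disagreements is dominated by $\mathrm{Bin}(n,\beta/2)$. By the Chernoff bound, it exceeds $k$ with probability at most $e^{-n\beta/6}\le e^{-n\beta^2\Ls/6}$. Let $x_i=v(X_z^i)$, so that $\max x-\min x\le\osc_z(v)$. Bernstein's inequality with $t=n\beta^2\Ls/2$ shows that, for either sign, with probability at least $1-e^{-t}$,
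\begin{equation}\label{eq:bernstein}
\pm(\bar x-P_zv)\le\sqrt{\frac{2t\Var_z[v]}{n}}+\frac{2t}{3n}\osc_z(v)\le\beta\sqrt{\Ls\Var_z[v]}+\beta\osc_z(v).
\end{equation}
Combining this with \eqref{eq:sandwich} proves the claim.
\end{proof}

The vector $v$ in Algorithm~\ref{alg:trim} depends on the data. The next lemma handles this dependence by the bracketing idea of \cite{zc26}.

\begin{lem}\label{lem:bracket}
Let $F_z:\R^\S\to\R$ be random nonexpansive maps, independent across $z$. Suppose that, for every fixed $v$ and $z$, each event $\pm(F_z(v)-P_zv)>e_z(v)$ has probability at most $p$. Let $q(z)=\lambda r(z)+\gamma F_z(v)$ with $v(s)=\max_aq(s,a)$. Then with probability at least $1-2SAp$,
\begin{equation}\label{eq:residual}
|q(z)-\lambda r(z)-\gamma P_zv|\le\gamma e_z(v)\qquad\text{for all }z.
\end{equation}
The same holds when each state is restricted to a fixed subset of the actions.
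\end{lem}
\begin{proof}
Fix $z$ and condition on the other maps. For $u\in\R$, let $q^u$ solve the equations at all pairs other than $z$, with $q^u(z)=u$. Let $v^u(s)=\max_aq^u(s,a)$. By contraction, $\Vert v^u-v^{u'}\Vert_\infty\le|u-u'|$. Hence the continuous functions
\[
\psi(u)=u-\lambda r(z)-\gamma F_z(v^u),\qquad\varphi(u)=u-\lambda r(z)-\gamma P_zv^u
\]
increase with slope at least $\lambda$. The unique zero of $\psi$ is $\widehat u=q(z)$, and $v^{\widehat u}=v$.

The set $U=\{u:\varphi(u)>\gamma e_z(v^u)\}$ is open and bounded below, and it does not depend on $F_z$. If it is nonempty, let $u_0=\inf U$. Then $u_0\notin U$ and $\varphi(u_0)=\gamma e_z(v^{u_0})$. With probability at least $1-p$, we have $F_z(v^{u_0})\le P_zv^{u_0}+e_z(v^{u_0})$. In that case $\psi(u_0)\ge0$, so $\widehat u\le u_0$ and $\widehat u\notin U$. The same argument, at the supremum of $\{u:\varphi(u)<-\gamma e_z(v^u)\}$, gives the other side of \eqref{eq:residual}. A union bound finishes the proof.
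\end{proof}

The main estimate bounds the accumulated error by a small multiple of the distance from $v$ to the optimal gain. Its variance computation is a form of the total variance argument of \cite{amk13}.

\begin{lem}\label{lem:accumulate}
Let $\lambda\ge20\beta$, let $\pi$ be deterministic, and let $v\in[0,1]^\S$ satisfy $v\ge\gamma P_\pi v-\gamma e_\pi(v)$. Put $\Delta=\norm{v-\rs}$. Then
\[
E:=\norm{\gamma G_\pi e_\pi(v)}\le6\Ls\beta+\frac{10\beta}{\lambda}\Delta\le6\Ls\beta+\frac\Delta2.
\]
\end{lem}
\begin{proof}
For any $g\in[0,c]^\S$, with squares taken elementwise,
\[
\gamma\Var_\pi[g]\le\gamma P_\pi g^2-(\gamma P_\pi g)^2\le-(I-\gamma P_\pi)g^2+2c\,(g-\gamma P_\pi g)_+ .
\]
Applying the nonnegative matrix $G_\pi$ gives
\begin{equation}\label{eq:variance}
\gamma G_\pi\Var_\pi[g]\le2c\,G_\pi(g-\gamma P_\pi g)_+ .
\end{equation}

First take $g=\rs$ and $c=1$. Since $\rs\ge\gamma P_\pi\rs$, the right side is $2\rs\le2$. Let $\chi$ be the indicator of $\S\setminus\Rec^\pi$. We have $G_\pi\chi\le\Tb_0$, and $\Var_\pi[\rs]$ vanishes on $\Rec^\pi$. By Cauchy--Schwarz,
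\begin{equation}\label{eq:var1}
\gamma G_\pi\sqrt{\Var_\pi[\rs]}\le\sqrt{2\Tb_0}.
\end{equation}

Next take $g=\Delta+\rs-v$ and $c=2\Delta$. By hypothesis,
\[
(g-\gamma P_\pi g)_+\le\lambda\Delta+(\rs-\gamma P_\pi\rs)+\gamma e_\pi(v).
\]
As $\Delta\le1$, inequality \eqref{eq:variance} gives $\gamma G_\pi\Var_\pi[g]\le4\Delta(\Delta+1+E)\le4(2\Delta+E)$. By Jensen's inequality,
\begin{equation}\label{eq:var2}
\gamma G_\pi\sqrt{\Var_\pi[v-\rs]}\le2\sqrt{(2\Delta+E)/\lambda}.
\end{equation}

Finally, $\osc_{s\pi(s)}(v)$ is at most $2\Delta$ on $\Rec^\pi$, where $\rs$ is constant on the support of the row. Elsewhere it is at most $1$. Combining this with \eqref{eq:var1}, \eqref{eq:var2} and the triangle inequality for standard deviations,
\begin{align*}
E&\le\beta\sqrt{2\Ls\Tb_0}+2\beta\sqrt{\Ls(2\Delta+E)/\lambda}+3\beta(\Tb_0+2\Delta/\lambda)\\
&\le(4+\sqrt2)\Ls\beta+\frac\beta\lambda(8\Delta+E).
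\end{align*}
The second line uses $2\sqrt{xy}\le x+y$. Since $\beta/\lambda\le1/20$, rearranging proves the lemma.
\end{proof}

\begin{lem}\label{lem:deterministic}
Let $\lambda\ge20\beta$. Suppose that $q$ has entries in $[0,1]$ and satisfies \eqref{eq:residual} with $v(s)=\max_aq(s,a)$. Let $\pihat$ be greedy for $q$. Then
\[
\norm{v-W^\star_\lambda}\le32\Ls\beta,\qquad\norm{q-q^\star_\lambda}\le64\Ls\beta,\qquad W^\star_\lambda-W^{\pihat}_\lambda\le64\Ls\beta.
\]
\end{lem}
\begin{proof}
Let $E$ be the maximum of $\norm{\gamma G_\pi e_\pi(v)}$ over deterministic policies. Each such policy satisfies $v\ge\lambda r_\pi+\gamma P_\pi v-\gamma e_\pi(v)$. Also $v\le\lambda r_{\pihat}+\gamma P_{\pihat}v+\gamma e_{\pihat}(v)$. Applying the corresponding matrices $G_\pi$ gives
\[
W^\star_\lambda-E\le v\le W^{\pihat}_\lambda+E\le W^\star_\lambda+E.
\]
So $\norm{v-\rs}\le E+\lambda\Ls$ by Lemma~\ref{lem:structure}. Lemma~\ref{lem:accumulate} now gives $E\le16\Ls\beta+E/2$, that is, $E\le32\Ls\beta$. Every pair is used by some policy, so $\gamma e_z(v)\le E$, and \eqref{eq:residual} gives $\norm{q-q^\star_\lambda}\le2E$.
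\end{proof}

\subsection{Proofs of Theorems~\ref{thm:fixed} and~\ref{thm:main} and their corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By Lemmas~\ref{lem:scalar} and~\ref{lem:bracket}, inequality \eqref{eq:residual} fails with probability at most $4SA\exp(-n\beta^2\Ls/6)\le\delta$. Suppose it holds. The trimmed Bellman operator preserves $[0,1]^{\S\times\A}$, so Lemma~\ref{lem:deterministic} applies. If $\lambda=20\beta$, then together with Lemma~\ref{lem:structure}(a) it gives
\begin{equation}\label{eq:level}
\norm{v-\rs}\le52\Ls\beta,\qquad\big\Vert W^{\pihat}_\lambda-\rs\big\Vert_\infty\le84\Ls\beta.
\end{equation}
By Lemma~\ref{lem:structure}(b), $\rho^{\pihat}$ and all $W^{\pihat}_{\lambda'}$ with $\lambda'\le\lambda$ are at least $\rs-272\Ls\beta$. This proves (a). Since $W^\star_{\lambda'}\le\rs+20\Ls\beta$ for these $\lambda'$, it also proves (b) when the given discount rate is at most $20\beta$. In the remaining case, (b) follows from the last bound of Lemma~\ref{lem:deterministic}.
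\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\varepsilon<1/100$. Then $n\ge\Ls$ and $\Ls\beta_0\le5\varepsilon$. Let $j_*$ be the least $j\ge0$ with $\beta_j\ge2\alpha$. We have $\beta_{j_*}\le\max\{\beta_0,4\alpha\}$, so $\Ls\beta_{j_*}\le5\varepsilon<1/20$ and $j_*$ is one of the levels.

At level $j$ the algorithm computes $j+2$ fixed points, and the policies $\pi_i$ are independent of the second dataset. By Lemmas~\ref{lem:scalar} and~\ref{lem:bracket}, all fixed points at levels $j\ge j_*$ satisfy \eqref{eq:residual}, except with probability at most
\[
\sum_{j\ge0}(j+2)\,4SA\,e^{-4^j\iota}\le12SA\,e^{-\iota}=\delta.
\]
On this event, \eqref{eq:level} holds for $(v_j,\pi_j)$ at every level $j\ge j_*$. Applying $G_{\pi_i}$ to \eqref{eq:residual} and using Lemma~\ref{lem:accumulate} also gives, for these $j$ and all $i\le j$,
\begin{equation}\label{eq:evaluation}
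\big\Vert w_{ij}-W^{\pi_i}_{\lambda_j}\big\Vert_\infty\le6\Ls\beta_j+\tfrac12\norm{w_{ij}-\rs}.
\end{equation}

We first show that $j_*$ is accepted. Let $j\ge j_*$. By \eqref{eq:level} and Lemma~\ref{lem:structure}, $\Vert W^{\pi_{j_*}}_{\lambda_j}-\rs\Vert_\infty\le168\Ls\beta_j$. Then \eqref{eq:evaluation} gives $\norm{w_{j_*j}-\rs}\le348\Ls\beta_j$, and so $\norm{w_{j_*j}-v_j}\le400\Ls\beta_j$.

The selected index $i$ is therefore at most $j_*$, and it passed the test at level $j_*$. Hence $\norm{w_{ij_*}-\rs}\le452\Ls\beta_{j_*}$, and \eqref{eq:evaluation} gives
\[
\big\Vert W^{\pihat}_{\lambda_{j_*}}-\rs\big\Vert_\infty\le684\Ls\beta_{j_*}.
\]
Lemma~\ref{lem:structure} now yields $\rs-\rho^{\pihat}=O(\Ls\beta_{j_*})$, and $W^\star_{\lambda'}-W^{\pihat}_{\lambda'}=O(\Ls\beta_{j_*}+\Ls\lambda')$ for every $\lambda'\in(0,1)$. Since $\Ls\beta_{j_*}\le5\varepsilon$, both claims follow.
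\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
Let $\alpha=d(P,P')$. The claim is trivial unless $\alpha<1/40$. Fix a rational $\beta\in(2\alpha,1/20)$ and run Algorithm~\ref{alg:trim} with $\lambda=20\beta$ on samples from $P$. For a suitable large $n$, Theorem~\ref{thm:fixed}(a) holds for both true kernels at once with positive probability. So their optimal gains differ by at most $52(\Ls+\Ls')\beta$. Let $\beta$ decrease to $2\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:agg}]
For a fixed $v\in\R^{\mathcal X}$, Lemma~\ref{lem:scalar} compares the backup at $(x,a)$ with $P_{sa}(v\circ\phi)$ for any one state $s\in\phi^{-1}(x)$. In Lemma~\ref{lem:bracket}, replace each of the two open sets by its union over these states $s$. The union is finite, so its relevant endpoint is the endpoint of the set for a single $s$, which is determined by the other rows. Only the deviation bound for that $s$ is needed. Hence the lifted fixed point satisfies \eqref{eq:residual} in the original MDP, with a union bound over only $|\mathcal X|A$ pairs. The remaining arguments are unchanged.
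\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:plugin} (Lower Bounds)}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part, two MDPs share one simulator, so the output has the same law in both.

(a) Let $p=1/(2H)$ and $\eta=\min\{\alpha,p/2\}$. States $0$ and $1$ have rewards $0$ and $1$. State $1$ moves to $0$ with probability $p$. At state $0$, action $a\in\{-1,1\}$ moves to $1$ with probability $p+\sigma a\eta$, where $\sigma=\pm1$ indexes the MDP. The simulator has $\sigma=0$. A policy that leaves $0$ with probability $x$ has gain $x/(p+x)$ and bias span $1/(p+x)$. Thus $\Hs\le H$ and $\Tb=0$, and the optimal gain is at least $\frac12+\frac{\eta}{5p}$. By concavity, the gain of any policy, averaged over $\sigma$, is at most $\frac12$. Finally, $\frac{\eta}{5p}\ge\frac1{10}\min\{1,H\alpha\}$.

(b) We use the instances from \cite[Theorem 4]{zc24}. Let $\eta=\min\{B\alpha,1/2\}$. There are absorbing states with rewards $0$, $\frac12$ and $1$, and one decision state. Its first action earns $\frac12$ and moves to the state with reward $\frac12$. Its second action earns $\frac12+\eta$. It moves to the states with rewards $1$ and $0$ with probabilities $(\frac12+\sigma\eta)/B$ and $(\frac12-\sigma\eta)/B$, and otherwise stays. The simulator again has $\sigma=0$. In both MDPs the reward of the optimal policy equals its gain at every state, so $\Hs=0$. Also $\Tb\le B$. If a policy eventually leaves through the second action with probability $x$, its suboptimalities in the two MDPs are $(1-x)\eta$ and $x\eta$. Their average is $\eta/2$.
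\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plugin}]
Let $\eta=\frac13\sqrt{\ell\alpha}$. The MDP has three absorbing states: a trap with reward $0$, a safe state with reward $\frac12$, and a poor state with reward $\frac12-\eta$. A deterministic path of $\ell$ states with reward $1$ leads to the poor state. A class $\mathcal C$ of $m-1$ states has reward $\frac12+\eta$ and uniform transitions within itself. There are two decision states, both with reward $\frac12$. State $s_1$ chooses between the safe state and a state of $\mathcal C$. State $s_2$ chooses between the safe state and the start of the path.

The correct choices are $\mathcal C$ at $s_1$ and the safe state at $s_2$, and either mistake costs $\eta$. Both $\Hs$ and $\Tb$ are at most $\ell+1$. The simulator differs only on $\mathcal C$, where it moves uniformly over $\mathcal C$ and the trap. Thus $d(P,Q)=\alpha$.

Put $t=(1-\gamma)/\gamma$. In $Q$, the normalized value of $\mathcal C$ is $(\frac12+\eta)t/(t+\alpha)$. So the correct action at $s_1$ is optimal for $Q$ only if $t\ge\alpha/(2\eta)$. The start of the path has normalized value $1-\gamma^\ell(\frac12+\eta)$. So the correct action at $s_2$ is optimal for $Q$ only if $(1+t)^\ell\le1+2\eta$, which implies $t\le2\eta/\ell$. Since $4\eta^2<\ell\alpha$, these conditions are incompatible. Under average reward, $\mathcal C$ has gain $0$ in $Q$, so the choice at $s_1$ is wrong.
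\end{proof}

Two further facts follow by deleting $s_2$ and the path, which leaves $1+\Hs+\Tb\le3$.
\begin{itemize}[itemsep=0pt]
\item Take $\eta=\gamma\alpha/(3(1-\gamma))$, assumed to be at most $\frac12$. The $\gamma$-optimal policy of $Q$ then loses $\gamma^2\alpha/(3(1-\gamma)^2)$ in discounted value. So ordinary planning does not satisfy Theorem~\ref{thm:fixed}(b).
\item Take $\eta=\frac14$. The same data arise if $P$ is the truth and the simulator is misspecified, or if $Q$ is the truth and the simulator is exact. These cases require opposite choices at $s_1$. For small $\alpha$ and large $n$, an algorithm that knows neither $\Ls$ nor $\alpha$ therefore cannot meet the bound of Theorem~\ref{thm:main} in both.
\end{itemize}

\section{Proofs for tampered samples}

\subsection{Proof of Theorem~\ref{thm:tamper} (Upper Bounds)}

Define $F_z^\pm(v)=m^\pm\big(v(X_z^1),\dots,v(X_z^n)\big)$ from the clean samples, and let $q^\pm$ be the corresponding fixed points. Each of these two families of maps is independent across $z$. By \eqref{eq:sandwich} and \eqref{eq:bernstein}, each satisfies the hypothesis of Lemma~\ref{lem:bracket} with $p=\exp(-n\beta^2\Ls/2)$. So with probability at least $1-\delta$, Lemma~\ref{lem:deterministic} applies to both $q^-$ and $q^+$.

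Whatever the adversary does, \eqref{eq:sandwich} gives $F_z^-\le F_z\le F_z^+$ everywhere. The three Bellman operators are monotone contractions, so $q^-\le q\le q^+$. Consequently
\[
\norm{v-W^\star_\lambda}\le32\Ls\beta,\qquad\norm{q-q^\star_\lambda}\le64\Ls\beta.
\]
Part (a) follows from Lemma~\ref{lem:structure}(a).

For (b), greediness gives $W^\star_\lambda(s)-q^\star_\lambda(s,\pihat(s))\le128\Ls\beta$. Applying $G_{\pihat}$ yields $W^\star_\lambda-W^{\pihat}_\lambda\le128\Ls\beta/\lambda$. With $\lambda=20\sqrt\beta$, we get $\Vert W^{\pihat}_\lambda-\rs\Vert_\infty\le26.4\,\Ls\sqrt\beta$. Lemma~\ref{lem:structure}(b) then bounds the suboptimality by $100\Ls\sqrt\beta$.

For (c), let $\widehat P$ be the empirical kernel of the clean samples, and let $t=\log(2S^2A/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$, all its entries satisfy
\[
|\widehat P_z(s)-P_z(s)|\le\sqrt{2tP_z(s)/n}+2t/(3n).
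\]
Multiply by $|v(s)-P_zv|$, sum over the support of $P_z$, and apply Cauchy--Schwarz. For all $v$ simultaneously, this gives
\[
|(\widehat P_z-P_z)v|\le\sqrt{\frac{2St\,\Var_z[v]}{n}}+\frac{2St}{3n}\osc_z(v)\le\beta\sqrt{\Ls\Var_z[v]}+\beta\osc_z(v).
\]
With \eqref{eq:sandwich}, this proves \eqref{eq:residual} for the tampered fixed point itself. The proof of Theorem~\ref{thm:fixed}(a) now applies. \qed

\subsection{Proof of Theorem~\ref{thm:tamperlower} (Lower Bound)}

Let $T=\lceil2/\sqrt\alpha\rceil$, $m=H/2$ and $M=n^3$. Then
\[
\alpha/9\le T^{-2}\le\alpha/4,\qquad d\le T,\qquad1\le m\le T.
\]

\textbf{The instances~~}
Consider words $w=(b_1,j_1)\cdots(b_t,j_t)$ of length $0\le t\le d$, with bits $b_i\in\{0,1\}$ and indices $j_i\in\{1,\dots,M\}$. The \emph{score} of $w$ is $y(w)=\sum_ib_i$. The empty word is the root, and words of length $d$ are leaves.

An instance is specified by a pair $(N,\sigma)$. The naming $N$ maps the words of each length bijectively to a fixed set of states reserved for that length. The function $\sigma$ assigns a bit to each word that is not a leaf. We draw $(N,\sigma)$ uniformly at random. There is one further state $g$. The reward is $1$ at $g$ and $0$ elsewhere, and the transitions are as follows.
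\begin{itemize}[itemsep=0pt]
\item If $w$ is not a leaf, action $a\in\{0,1\}$ at $N(w)$ leads to $N\big(w\,(a\oplus\sigma(w),j)\big)$, with $j$ uniform.
\item At a leaf with score $y$, both actions lead to $g$ with probability $y/T^2$ and to the root with probability $1/T-y/T^2$. Otherwise the state does not change.
\item State $g$ moves to the root with probability $1/m$, and otherwise stays.
\end{itemize}
This uses at most $2(2M)^d\le n^{4d}$ states. Any remaining states move directly to the root. The MDP is weakly communicating, and every policy reaches the root from every state.

For a policy $\pi$, let $\bar y$ be the expected score of the leaf that it reaches from the root. An excursion from the root spends $d+T$ steps outside $g$ and $m\bar y/T$ steps at $g$, in expectation. Hence
\[
\rho^\pi=f(\bar y/T),\qquad\text{where }f(x)=\frac{mx}{d+T+mx}.
\]
The optimum has $\bar y=d$. On $[0,1]$ we have $f'\ge\frac{m}{4(d+T)}\ge\frac{m}{8T}$, so
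\begin{equation}\label{eq:gap}
\rs-\rho^\pi\ge\frac{m(d-\bar y)}{8T^2}\ge\frac{H\alpha(d-\bar y)}{144}.
\end{equation}
The bias of a state, relative to the root, is the expected sum of $r-\rs$ before reaching the root. It lies between $-\rs(d+T)\ge-m$ and $m$. Thus $\Hs\le H$.

\textbf{The adversary~~}
We first describe an ideal adversary that ignores its budget. In each row of a word that is not a leaf, it replaces every repeated draw by a uniformly chosen successor of that row that does not yet appear in the row. Each such row then shows a uniformly random sequence of $n$ distinct indices.

Extend each sequence at random to a permutation of $\{1,\dots,M\}$. These permutations, one for each word and each next bit, are independent of $(N,\sigma)$. They define an automorphism of the tree that preserves all bits. Reindexing $(N,\sigma)$ by this automorphism changes neither the MDP nor the law of $(N,\sigma)$. We may therefore assume that each row shows the indices $1,\dots,n$, in this order.

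Call a word \emph{unseen} if it is the root or its last index exceeds $n$. For a leaf $w$, let $t$ be the length of its longest unseen prefix, which may be $w$ itself. Define its \emph{displayed score} by
\[
\widetilde y(w)=\begin{cases}y(w)-b_{t+1}&\text{if }t<d,\\ y(w)&\text{if }t=d.\end{cases}
\]
Using a maximal coupling for each sample, the adversary turns the rows of $w$ into independent samples from the leaf transition law with score $\widetilde y(w)$. Since $|\widetilde y-y|\le1$, each sample changes with probability at most $T^{-2}$.

In the other rows of the tree, each draw repeats an earlier one with conditional probability at most $n/M\le\alpha/2$. So in every row the number of changes is dominated by $\mathrm{Bin}(n,\alpha/2)$. The probability that some row needs more than $\alpha n$ changes is at most
\begin{equation}\label{eq:budget}
2n^{4d}e^{-\alpha n/6}\le2n^{-4d}\le\frac1{16}.
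\end{equation}
The actual adversary follows the ideal one, except that on this event it leaves the data unchanged.

\textbf{A symmetry~~}
Fix an unseen word $w$ that is not a leaf. Let $\mathcal D_w$ consist of its strict descendants whose indices after $w$ are all at most $n$. Let $\theta$ flip the first bit after $w$ in each word of $\mathcal D_w$, and fix all other words. Define
\[
N'=N\circ\theta,\qquad\sigma'(w)=1-\sigma(w),\qquad\sigma'(u)=\sigma(\theta u)\quad\text{for }u\ne w.
\]
The map $(N,\sigma)\mapsto(N',\sigma')$ is an involution, so it preserves the uniform distribution. It also preserves the conditional law of the ideal dataset, as we check state by state.
\begin{itemize}[itemsep=0pt]
\item At $N(w)$, the flip of $\sigma(w)$ cancels the exchange of names among the children with indices at most $n$. Each action shows the same list of states.
\item A state $N(u)$ with $u\in\mathcal D_w$ now names the word $\theta u$. If $u$ is not a leaf, its bit $\sigma(u)$ and its children with indices at most $n$ move with it, so its lists are unchanged. If $u$ is a leaf, then $w$ is the longest unseen prefix of both $u$ and $\theta u$. The displayed score omits the flipped bit, so $\widetilde y(\theta u)=\widetilde y(u)$.
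\item Every other word keeps its name. It also keeps its bit and the names of its children with indices at most $n$, or its displayed score if it is a leaf. The rows outside the tree do not depend on $(N,\sigma)$.
\end{itemize}

\textbf{The loss~~}
Let $\pi$ be the output of the algorithm on the ideal dataset. Let $R(w)$ be the probability that $\pi$ passes through $N(w)$ in one excursion from the root. Let $p(w)=\pi\big(1\oplus\sigma(w)\mid N(w)\big)$ be the probability that it scores there. Then $\bar y=\sum_wR(w)p(w)$, where the sum is over the words that are not leaves.

Given $\pi$, the number $R(w)$ depends on $(N,\sigma)$ only through the strict prefixes of $w$. For unseen $w$, the involution therefore preserves $R(w)$, and it replaces $p(w)$ by $1-p(w)$. It also preserves the joint law of the instance and $\pi$. Hence $\E[R(w)p(w)]=\frac12\E R(w)$.

At each depth, the probabilities $R(w)$ sum to $1$, and the words that are not unseen contribute at most $n/M\le1/16$. So $\E\bar y\le9d/16$ against the ideal adversary. By \eqref{eq:budget}, $\E\bar y\le5d/8$ against the actual one. Now \eqref{eq:gap} shows that the expected suboptimality is at least
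\[
\frac{H\alpha}{144}\cdot\frac{3d}{8}=\frac{H\alpha d}{384}.
\]
This is an average over instances, so at least one instance has this expected suboptimality or more. \qed

\end{document}
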